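# TASK-AGNOSTIC POLICY SHARING IN AVERAGE REWARD TEAM POMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many different memoryless policies an optimal team of $N$ interchangeable agents needs. The agents control a finite ergodic world, observe it through independent copies of one sensor, and randomize independently. With at least three actions we prove a dichotomy, decided by the zero pattern of the observation model. Suppose that every connected group of confusable world states has at most three elements or is confused only in pairs. Then a number of policies independent of $N$ suffices for all transitions and rewards, and planning for a fixed sensor and action set takes polynomial time. For every other sensor and every $N$, some problem forces all $N$ agents to use different policies, and exact planning is NP-hard. This happens already with four world states. For any fixed sensor and action set, with bounded rewards and hitting times, a number of policies polylogarithmic in $1/\epsilon$ suffices for a loss of $\epsilon$.

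Keywords: Partial observability, decentralized control, memoryless policy, parameter sharing, complexity of planning

## 1 INTRODUCTION

In a partially observable Markov decision process (POMDP), the observation model limits how much an optimal memoryless policy needs to randomize (Montúfar et al., 2015; Montúfar & Rauh, 2017; Montúfar et al., 2019; for the underlying geometry see also Müller & Montúfar, 2022; Anderson & Montúfar, 2026). Such constraints are task-agnostic: they can be imposed at no loss before the reward is known.

For systems of many identical agents, a widely used constraint is that the agents share one policy, or a few (see, e.g., Gupta et al., 2017; Christianos et al., 2021). A single common policy can be far from optimal (Kuba et al., 2022), whereas one policy per agent gives a model that grows with the team. Under full observability a bounded number of policies suffices, because deterministic policies are optimal and there are finitely many of them. Under partial observability the agents choose from a continuum, and this argument fails. For three or more actions, we determine exactly which observation models make a bounded number of shared policies a task-agnostic constraint. The same condition separates polynomial-time from NP-hard planning.

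## 2 DEFINITIONS

Let $W,S,A$ be finite sets of world states, observations, and actions, and let $\beta\colon W\to\Delta_S$ be a Markov kernel, called the *sensor*. We write $\beta_s=\beta(s|\cdot)\in\mathbb R^W$, $W_s=\operatorname{supp}(\beta_s)$, and $W_{S'}=\bigcup_{s\in S'}W_s$. Observations with $W_s=\emptyset$ are discarded.

A *team POMDP* with $N$ agents has in addition a transition kernel $\alpha\colon W\times A^N\to\Delta_W$ and a reward $R\colon W\times A^N\to\mathbb R$. Both are invariant under permutations of the agents, so they depend on a joint action $\mathbf a$ only through the number of times that each action occurs.

A *team* is a tuple $\pi=(\pi^1,\dots,\pi^N)$ of memoryless policies $\pi^i\in\Delta_{S,A}$, with rows $\pi^i_s=\pi^i(\cdot|s)$. Its *roles* are the distinct policies in this tuple. Given the world state $w$, the agents observe and act independently, so agent $i$ draws its action from $\xi^i_w=\sum_s\beta(s|w)\pi^i_s$. For a symmetric function $u\colon A^N\to\mathbb R$, the expectation
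$$u(\pi)=\sum_{\mathbf a}u(\mathbf a)\prod_i\xi^i_w(a_i)$$
is called a *$w$-statistic*. The $w$-statistics are precisely the symmetric functions of $\xi^1_w,\dots,\xi^N_w$ that are affine in each argument. Examples are the expected reward $R_w(\pi)$ and the transition probabilities $P_\pi(w'|w)$.

We assume throughout that $P_\pi$ is irreducible and aperiodic for every team. Its stationary distribution $p^\pi$ is then positive and smooth in $\pi$. A team is *optimal* if it maximizes the average reward
$$\mathcal R(\pi)=\sum_w p^\pi(w)R_w(\pi).\tag{1}$$
Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\beta$ and $A$, and $\|\cdot\|$ is the Euclidean norm.

## 3 SHARING CONSTRAINTS SATISFIABLE BY OPTIMAL TEAMS

Our starting point is the following result for a single agent.

**Theorem 1** (Montúfar et al. 2019, Theorem 2). *For $N=1$ there is an optimal policy $\rho$ with*
$$\sum_{s\in S'}\big(|\operatorname{supp}(\rho_s)|-1\big)\le |W_{S'}|-1\quad\textit{for all nonempty }S'\subseteq S.\tag{2}$$

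We call $(\operatorname{supp}(\rho_s))_{s\in S}$ the *pattern* of $\rho$, and write $\nu$ for the number of patterns that satisfy (2). Taking $S'=S$ gives $\nu\le|A|^{|S|}(|S||A|)^{|W|-1}$. The inequalities restrict which probabilities are positive and say nothing about their values. Whether agents with the same pattern can also share these values depends on the following property.

**Definition 2** (Tame sensors). Join two world states if they belong to a common set $W_s$. The sensor is *tame* if each connected component of this graph has at most three states or contains only sets $W_s$ with $|W_s|\le2$.

A deterministic sensor is tame if and only if at most three states produce the same observation. A strictly positive sensor is tame if and only if $|W|\le3$. A sensor that always narrows the state down to two candidates is tame, however large the world is.

**Theorem 3** (Number of roles). *Fix $\beta$ and $A$.*

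*(a) If $\beta$ is tame, then for all $N,\alpha,R$ there is an optimal team with at most $|W|\nu$ roles.*

*(b) If $\beta$ is not tame and $|A|\ge3$, then for every $N\ge2$ there are $\alpha\ge1/(4|W|)$ and $R$ with values in $[0,1]$ such that every optimal team has $N$ roles. Every team with fewer roles loses at least $N^{-CN}$.*

Thus for $|A|\geq 3$ the worst-case number of roles is either bounded or equal to $N$. In the second case no two agents may share a policy, although nothing in the problem distinguishes them.

The *planning problem* for a fixed rational $\beta$ and a fixed $A$ has the following input: $N$ in unary, rational tables for $\alpha>0$ and $R$ indexed by action counts, and a rational threshold. The tables have $N^{O(1)}$ entries, written in binary. The question is whether $\mathcal R(\pi)$ reaches the threshold for some team.

**Theorem 4** (Complexity of planning). *Fix a rational $\beta$ and $A$.*

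*(a) If $\beta$ is tame, the planning problem can be solved in polynomial time.*

*(b) If $\beta$ is not tame and $|A|\ge3$, the planning problem is NP-hard.*

The loss in Theorem 3(b) is small, and the next result shows that it has to be. Let $\tau$ be the largest expected time to reach one world state from another, over all teams.

**Theorem 5** (Approximate sharing). *Fix any $\beta$ and $A$. For all $N$ and $\alpha$, all $R$ with values in $[0,1]$, and all $\epsilon\in(0,1/2]$, some team with at most $C(\log(1/\epsilon))^{|W|-1}$ roles is within $(1+\tau)\epsilon$ of the optimum.*

The examples of Theorem 3(b) have $\tau\le4|W|$. For a sensor that is not tame and $|A|\ge3$, they show that on the order of $\log(1/\epsilon)/\log\log(1/\epsilon)$ roles can be necessary.

The closest earlier guarantees for sharing concern large-team limits. Tsitsiklis (1988) showed that $M(M-1)/2$ decision rules attain the optimal error exponent in decentralized testing of $M$ hypotheses. In mean-field models, symmetric policies become optimal as $N\to\infty$ (Sanjari et al., 2024; Bayraktar & Kara, 2026). Theorem 3 concerns exact optimality for every $N$, with arbitrary dependence on the action counts.

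For independent coin flips with a fixed expected sum, Hoeffding (1956) showed that the expectation of a function of the sum is maximized using at most one probability other than 0 and 1. Related reductions for symmetric polynomials in scalar variables are due to Timofte (2003), Riener (2012), and Riener & Schabert (2024). They correspond to agents with one free probability. The dichotomy arises from agents with two or more.

Vlassis et al. (2012) proved NP-hardness for one agent, with growing numbers of states and actions. In Theorem 4(b), the sets $W,S,A$ and the sensor are all fixed. Chen et al. (2015) proved hardness of equilibrium computation in anonymous games with a fixed action set, where players are distinguished by their payoffs.

## 4 POLICY IMPROVEMENT CONES FOR TEAMS

We use the improvement cones of Montúfar et al. (2019) with a small convex bonus that breaks ties. For $u,v\in\mathbb R^{S\times A}$ define $\psi(u,v)\in\mathbb R^W$ by
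$$\psi_w(u,v)=\sum_s\beta(s|w)\langle u_s,v_s\rangle,$$
and let $\psi(u)=\psi(u,u)$. If $u\ne0$, then $\psi(u)$ is nonnegative and nonzero. For $\eta\ge0$ put
$$r_w(\pi)=R_w(\pi)+\eta\sum_i\psi_w(\pi^i),\qquad \mathcal R_\eta(\pi)=\sum_wp^\pi(w)r_w(\pi).$$
Let $\pi$ maximize $\mathcal R_\eta$, and define
$$G_w(\pi')=r_w(\pi')+\sum_{w'}P_{\pi'}(w'|w)h(w')-h(w)-\mathcal R_\eta(\pi),$$
where $h$ solves the Poisson equation $G(\pi)=0$. Thus $G_w$ is a $w$-statistic plus the bonus.

**Lemma 6** (Improvement cones). *If $G(\pi')\ge0$, then $G(\pi')=0$, and $\pi'$ is a maximizer with the same function $G$. The derivative of $G$ at $\pi$ along any direction that preserves all patterns is orthogonal to $p^\pi$.*

*Proof.* Averaging over $p^{\pi'}$ cancels the terms containing $h$. This gives the standard identity
$$\mathcal R_\eta(\pi')-\mathcal R_\eta(\pi)=\langle p^{\pi'},G(\pi')\rangle.\tag{3}$$
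Since $p^{\pi'}>0$ and $\pi$ is a maximizer, $G(\pi')\ge0$ forces $G(\pi')=0$. Then $h$ also solves the Poisson equation of $\pi'$. A direction that preserves the patterns is feasible with both signs, so the last claim follows by differentiating (3) and using $G(\pi)=0$. $\square$

Now let $\eta>0$. Call a maximizer *minimal* if it has the fewest nonzero entries among all maximizers, and take $\pi$ to be minimal. Let $J_i$ be the derivative of $G$ with respect to $\pi^i$, restricted to directions that preserve the pattern. For nonempty $U\subseteq W$, let $V_U$ be the space of vectors supported on $U$ and orthogonal to $p^\pi$. It has dimension $|U|-1$.

**Lemma 7** (One agent). *Each $J_i$ is injective, and each $\pi^i$ satisfies (2).*

*Proof.* Replacing $\pi^i$ by $\pi^i+tv$ gives $G=tJ_iv+t^2\eta\psi(v)$. By Lemma 6, $J_iv=0$ is impossible for $v\ne0$. Directions supported on the rows $S'$ are mapped into $V_{W_{S'}}$. Comparing dimensions gives (2). $\square$

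**Definition 8** (Blocks). Fix a pattern that satisfies (2). Among the observations at which it has at least two actions, join $s$ and $s'$ if $W_s\cap W_{s'}\neq\emptyset$. The connected components are the *blocks* of the pattern. The *dimension* of a block $B$ is the left side of (2) for $S'=B$. The block is *tight* if its dimension is $|W_B|-1$.

Different blocks have disjoint sets $W_B$. Consider the agents with a given pattern, and vary only their rows in a block $B$. Then $G_w$ is constant for $w\notin W_B$. For $w\in W_B$, these agents all take the same deterministic action at each observation outside $B$ that is compatible with $w$. Hence *$G$ is a symmetric function of their rows in $B$*.

**Lemma 9** (Tight blocks). *In a minimal maximizer, two agents with the same pattern agree on every tight block.*

*Proof.* Number the agents 1 and 2, let $x,y$ be their rows in the tight block $B$, and put $U=W_B$. Let $T$ be the space of pattern-preserving directions on $B$. By Lemma 7 and tightness, $J_1$ and $J_2$ map $T$ bijectively onto $V_U$. For $u,v\in T$,
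$$G(x+u,y+v)=J_1u+J_2v+b(u,v)+\eta\psi(u)+\eta\psi(v),\tag{4}$$
where $b$ is symmetric and bilinear.

Suppose that $\delta=y-x\ne0$. Exchanging the agents replaces $(u,v)$ by $(v+\delta,u-\delta)$ and leaves (4) unchanged. Comparing the terms linear in $v$ gives
$$b(\delta,v)=(J_1-J_2)v+2\eta\psi(\delta,v).$$
Choose $v\in T$ with $J_2v=-J_1\delta$. For any $v'\in T$ we obtain
$$G(x+t\delta,\;y+tv+t^2v')=t^2\big[J_2v'+(J_1-J_2)v+\eta\psi(\delta+v)\big]+o(t^2),\tag{5}$$
and the remainder vanishes if $v'=0$.

If $v\ne-\delta$, then $\langle p^\pi,\psi(\delta+v)\rangle>0$. Since $(J_1-J_2)v\in V_U$ and $J_2$ is onto $V_U$, we can choose $v'$ so that the bracket is a positive constant on $U$. For small $t\neq0$, the vector $G$ is then positive on $U$ and zero elsewhere. This contradicts Lemma 6.

If $v=-\delta$, then $(J_1-J_2)v=0$, and (5) gives $G(x+t\delta,y-t\delta)=0$ for all $t$. Decrease $t$ from zero until a positive entry vanishes. By Lemma 6 the result is a maximizer, and it has fewer nonzero entries. This contradicts minimality. $\square$

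The next lemma adapts the argument with real-rooted polynomials from Riener (2012) and Riener & Schabert (2024).

**Lemma 10** (Blocks of dimension one). *Let $B$ be a block of dimension one. The rows in $B$ of the agents with the given pattern can be changed so that they take at most $|W_B|-1$ values and the team remains a minimal maximizer.*

*Proof.* The block is a single observation $s$ with two actions. The rows are described by numbers $x_1,\dots,x_n\in(0,1)$, with elementary symmetric polynomials $e_1,\dots,e_n$. A symmetric multi-affine function of $x$ is affine in $e$, and $\sum_i x_i^2=e_1^2-2e_2$. Therefore
$$G=(\text{an affine function of }e)+2\eta e_1^2\beta_s.\tag{6}$$
Among all $x\in[0,1]^n$ with $G=0$, choose one that maximizes $\|e\|$. By Lemma 6 it gives a maximizer with the same $G$. By minimality, $x\in(0,1)^n$ and this maximizer is minimal. We take it as our $\pi$.

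Suppose that $x$ has at least $k=|W_B|$ distinct entries. Write $\prod_i(z-x_i)=f_1(z)f_2(z)$, where $f_1$ is monic of degree $k$ with simple roots. For $\deg g<k$ and small $|t|$, the polynomial $(f_1+tg)f_2$ has all its roots in $(0,1)$, and they depend smoothly on $t$. By Lemma 6, the derivative of $G$ at $t=0$ defines a linear map from the $k$-dimensional space of such $g$ into $V_{W_B}$. Some $g\ne0$ lies in its kernel.

For this $g$, the vector $e$ moves along a line, and (6) gives $G\ge0$. Hence $G=0$ for all small $|t|$. But $\|e\|$ has no local maximum on a line, a contradiction. $\square$

*Proof of Theorem 3(a).* For a tame sensor, every block $B$ is tight or has dimension one. If $|W_B|\le3$, this follows from (2). Otherwise $W_B$ is a connected union of $|B|$ sets of size at most two. Then $|W_B|-1\le|B|\le\dim B$, and $B$ is tight.

Apply Lemma 10 in turn to each pattern and each of its blocks of dimension one. By Lemma 9, agents with the same pattern now differ only on these blocks. By symmetry, we may sort the values on each such block separately among these agents without changing $G$. The pattern then accounts for at most $1+\sum_B(|W_B|-2)\le|W|$ roles.

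Thus $\mathcal R_\eta$ has a maximizer with at most $|W|\nu$ roles. Such teams form a compact set, and $\mathcal R_\eta\to\mathcal R$ uniformly as $\eta\to0$. Any limit point is the required team. $\square$

The same limit, applied to Lemma 7 alone, shows that for every sensor there is an optimal team all of whose members satisfy (2).

*Proof of Theorem 4(a).* Enumerate the at most $(N+1)^{|W|\nu}$ ways to choose how many agents take each role. For each choice, treat the role policies and the stationary distribution as unknowns. Feasibility, stationarity, and the reward threshold give a fixed number of polynomial conditions in a fixed number of variables. The polynomials have degree at most $N+1$ and can be computed in polynomial time. For a fixed number of variables, solvability over the reals is decidable in time polynomial in the number, degree, and bit length of the polynomials (Renegar, 1992). $\square$

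## 5 TEAMS THAT ENCODE REAL-ROOTED POLYNOMIALS

In this section $\beta$ is not tame, $|A|\ge3$, and $N\ge2$. For $x\in\mathbb R^N$ let $f_x(t)=\prod_i(t-x_i)$. A symmetric multi-affine function of $x$ is linear in $f_x$. We will confine the agents to a parabola, which makes all quadratic functions of $f_x$ available.

Put $t_j=j+\frac12$ for $j=0,\dots,N$. By Lagrange interpolation, every polynomial of degree at most two in the coefficients of a monic $f$ of degree $N$ can be written as
$$q(f)=\sum_{j,l=0}^Nq_{jl}f(t_j)f(t_l).\tag{7}$$

**Lemma 11** (Encoding quadratic functions). *Let $x^*\in\mathbb Z^N$, let $q$ have rational coefficients, and put $\Theta=(2+\max|q_{jl}|)(N+\|x^*\|_1)^N$. There is a team POMDP with $\alpha\ge1/(4|W|)$ and $|R|\le\Theta^{O(1)}$, and an affine function $x\colon\Delta_{S,A}\to\mathbb R$, with the following properties. Write $x(\pi)=(x(\pi^i))_i$.*

*(a) If $y\in\mathbb R^N$ satisfies $\sum_i y_i=\sum_i x_i^*$ and $\|y\|=\|x^*\|$, then some team has $\mathcal R(\pi)=q(f_y)/|W|$.*

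*(b) If $\mathcal R(\pi)\ge0$, then $q(f_{x(\pi)})\ge-1$ and $\|x(\pi)\|^2\le\|x^*\|^2+1$.*

*For rational $\beta$, the tables of $\alpha$ and $R$ are rational and computable in polynomial time.*

*Proof.* Take $w_0,X,Y,r$ from Proposition 12 below, and write $X_i,Y_i$ for the values of $X,Y$ at $\pi^i$. Let $\bar x$ be the mean of the entries of $x^*$, and set
$$M=1+\lceil\|x^*\|_1/r\rceil,\qquad x=\bar x+MX,\qquad \sigma=\frac1{NM^2}\sum_i(x^*_i-\bar x)^2 .$$
Then $N\sigma\le r^2$. Let $u=(u_w)_w$ be the statistics that Proposition 12 provides for this $\sigma$. They control the three quantities
$$\sum_iX_i,\qquad\sum_iY_i,\qquad\sum_iX_i^2-N\sigma.\tag{8}$$

*The parabola.* Let $H=\sum_i(Y_i-X_i^2+\sigma)^2$. This function is not multi-affine, but it agrees with a multi-affine function when the quantities (8) vanish. Write $m_{ab}=\sum_iX_i^aY_i^b$, and let $\sum^*$ denote summation over ordered tuples of distinct indices. Then
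$$\begin{aligned}
\textstyle\sum^*Y_iY_j&=m_{01}^2-m_{02},\\
\textstyle\sum^*X_iX_jY_k&=m_{10}^2m_{01}-m_{20}m_{01}-2m_{10}m_{11}+2m_{21},\\
\textstyle\sum^*X_iX_jX_kX_l&=m_{10}^4-6m_{10}^2m_{20}+3m_{20}^2+8m_{10}m_{30}-6m_{40}.
\end{aligned}$$
Also $H=m_{02}-2m_{21}+m_{40}+2\sigma m_{01}-2\sigma m_{20}+N\sigma^2$. Hence the $w_0$-statistic
$$\tilde H=-\textstyle\sum^*Y_iY_j-\sum^*X_iX_jY_k-\frac16\sum^*X_iX_jX_kX_l+\frac12N^2\sigma^2-N\sigma^2$$
differs from $H$ by a combination of the quantities (8), with coefficients bounded by $N^{O(1)}$.

*The quadratic function.* Each product in (7) equals $\prod_i(t_j-x_i)(t_l-x_i)$. Expand each factor as a quadratic polynomial in $X_i$ and replace $X_i^2$ by $Y_i+\sigma$. This turns $q(f_x)$ into a $w_0$-statistic $\tilde q$, and changes each factor by at most $M^2\sqrt H$. Since $X$ and $Y$ are bounded on $\Delta_A$, Proposition 12(ii) gives an integer $K=\Theta^{O(1)}$ such that $|\tilde q|,|\tilde H|\le K$ on $A^N$ and, for every team,
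$$|H-\tilde H|\le K\|u\|,\qquad|\tilde q-q(f_x)|\le K\sqrt H,\qquad\big|\|x\|^2-\|x^*\|^2\big|\le K\|u\|.\tag{9}$$
Put $L=\tilde q-8K^3\tilde H$ and $\Lambda=2^{13}K^{12}$. Note that $|L|\le9K^4$.

*The POMDP.* In state $w$ and under the joint action $\mathbf a$, the world jumps to a uniformly random state with probability $(1+u_w(\mathbf a))/2\in[\frac14,\frac34]$. Otherwise it stays at $w$. The reward is
$$R(w,\mathbf a)=\Lambda u_w(\mathbf a)+1_{\{w=w_0\}}L(\mathbf a).$$
The stationary distribution is proportional to $1/(1+u_w(\pi))$, so
$$\mathcal R(\pi)\sum_w\frac1{1+u_w}=\frac{L}{1+u_{w_0}}+\Lambda\sum_w\frac{u_w}{1+u_w}.\tag{10}$$
All statistics are given by explicit formulas, so the tables can be computed in polynomial time.

For (a), put $X_i=(y_i-\bar x)/M$ and $Y_i=X_i^2-\sigma$. These points lie in $[-r,r]^2$, and the quantities (8) vanish. By Proposition 12(iii) they belong to a team with $u=0$. For this team $\tilde H=H=0$ and $L=q(f_y)$, and (10) gives the claim.

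For (b), Proposition 12(i) and $|u_w|\le\frac12$ give
$$\sum_w\frac{u_w}{1+u_w}=\sum_wu_w-\sum_w\frac{u_w^2}{1+u_w}\le-\tfrac23\|u\|^2.$$
So $\mathcal R(\pi)\ge0$ implies $L\ge0$ and $\|u\|^2\le27K^4/\Lambda$. In particular, $\|u\|\le1/(16K^4)$. From $L\ge0$ and (9) we get
$$H\le\frac1{8K^2}+K\|u\|\le\frac1{4K^2},\qquad\tilde q\ge8K^3\tilde H\ge-8K^4\|u\|\ge-\tfrac12 .$$
The last two inequalities in (9) now give (b). $\square$

**Proposition 12** (Fixing three sums). *There are a state $w_0$, affine functions $X,Y$ of an agent's action distribution $\xi_{w_0}$, and $r\in(0,1]$ with the following property. For every $N\ge2$ and $\sigma\in[0,1]$ there are $w$-statistics $u_w$, $w\in W$, bounded by $\frac12$ in absolute value on $A^N$, such that:*

*(i) $\sum_wu_w(\pi)\le0$ for every team;*

*(ii) the quantities (8) are bounded in absolute value by $CN^2\|u(\pi)\|$;*

*(iii) any $N$ points $(X_i,Y_i)\in[-r,r]^2$ for which the quantities (8) vanish are attained by a team with $u(\pi)=0$.*

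*Proof.* Since $\beta$ is not tame, there are observations $s,s'$ and four distinct states with
$$w_0,w_1,w_2\in W_s,\qquad w_0,w_3\in W_{s'}.$$
Indeed, if some $|W_s|\ge4$, take $s'=s$. Otherwise some $W_s$ of size three lies in a larger component, so some $W_{s'}$ meets both $W_s$ and its complement. In this case $\beta_s$ and $\beta_{s'}$ are not proportional.

*A face with two coordinates.* Name three actions $0,1,2$. We choose a vector $c_a\in\mathbb R^W$ for each action. Let $c_0=0$, and let $c_a=(1,\dots,1)$ for $a\notin\{0,1,2\}$. Choose $c_1\in\beta_s^\perp$ and $c_2\in\beta_{s'}^\perp$ such that:

1. if $s\ne s'$, then $\langle\beta_{s'},c_1\rangle>0$ and $\langle\beta_s,c_2\rangle>0$;
2. the numbers $0,\langle\beta_o,c_1\rangle,\langle\beta_o,c_2\rangle$ are distinct for every $o\in S$ with $\beta_o$ proportional to neither $\beta_s$ nor $\beta_{s'}$;
3. the vectors $\big(c_1(w)\beta_s(w),\,c_2(w)\beta_{s'}(w)\big)$ for $w=w_1,w_3$ are linearly independent.

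The first condition defines a nonempty open set. The others exclude the zeros of finitely many nonzero polynomials. For the third, note that the entries of $c_1,c_2$ outside $w_0$ can be chosen freely. So a choice exists, and it can be made rational if $\beta$ is.

Let $\Gamma$ be the face of $\Delta_{S,A}$ that minimizes $\rho\mapsto\sum_{o,a}\rho(a|o)\langle\beta_o,c_a\rangle$. On $\Gamma$, the rows with $\beta_o$ proportional to $\beta_s$ use the actions $0,1$, and those with $\beta_o$ proportional to $\beta_{s'}$ use $0,2$. If $s=s'$, they use all three. The remaining rows are fixed and deterministic. Let $\xi^\circ$ be the world policy of the barycenter of $\Gamma$. Then on $\Gamma$,
$$\xi_w-\xi^\circ_w=X\beta_s(w)(\mathbf e_1-\mathbf e_0)+Y\beta_{s'}(w)(\mathbf e_2-\mathbf e_0),\tag{11}$$
where $\mathbf e_a$ are the unit vectors of $\mathbb R^A$. The range of $(X,Y)$ contains a square $[-r,r]^2$ with rational $r\in(0,1]$. For arbitrary policies define
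$$X=\frac{\xi_{w_0}(1)-\xi^\circ_{w_0}(1)}{\beta_s(w_0)},\qquad Y=\frac{\xi_{w_0}(2)-\xi^\circ_{w_0}(2)}{\beta_{s'}(w_0)},\qquad X'=\frac{\xi_{w_2}(1)-\xi^\circ_{w_2}(1)}{\beta_s(w_2)}.$$
On $\Gamma$ this agrees with (11), and $X'=X$.

Let $\phi_w=\sum_ac_a(w)(\xi_w(a)-\xi^\circ_w(a))$ and $\phi=\sum_w\phi_w$. Then $\phi\ge0$, with equality exactly on $\Gamma$. Checking the vertices of $\Delta_{S,A}$ shows that every affine function vanishing on $\Gamma$ is bounded in absolute value by a multiple of $\phi$. By (11) and condition 3, the following therefore hold up to errors $O(\phi)$:

- $X'=X$;
- each $\phi_w$ is a fixed linear combination of $X$ and $Y$;
- $X$ and $Y$ are fixed linear combinations of $\phi_{w_1}$ and $\phi_{w_3}$.

*The statistics.* Put $\Phi=\sum_i\phi(\pi^i)$ and
$$E(X)=\sum_{i\ne j}X_iX_j+N\sigma=\Big(\sum_iX_i\Big)^2-\Big(\sum_iX_i^2-N\sigma\Big).$$
There is a positive integer $C_1$, independent of $N$ and $\sigma$, with $|E(X')-E(X)|\le C_1N\Phi$. Define
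$$u_w=\frac1{C_2N}\Big(-\sum_i\phi_w(\pi^i)+\frac{1_{\{w=w_2\}}E(X')-1_{\{w=w_0\}}E(X)}{2C_1N}\Big).$$
This is a $w$-statistic. It is bounded by $\frac12$ on $A^N$ for a sufficiently large integer constant $C_2$. We have $\sum_wu_w\le-\Phi/(2C_2N)$, which proves (i) and gives $\Phi=O(N\|u\|)$.

The formulas for $u_{w_1}$ and $u_{w_3}$ now show that $\sum_iX_i$ and $\sum_iY_i$ are $O(N\|u\|)$. The same bound follows for $\sum_i\phi_{w_0}(\pi^i)$, and the formula for $u_{w_0}$ then gives $E(X)=O(N^2\|u\|)$. Since $\sum_iX_i=O(N)$ for every team, (ii) follows. For (iii), choose policies in $\Gamma$ with the given coordinates. Then $E(X)$, $E(X')$, and all sums $\sum_i\phi_w(\pi^i)$ vanish. $\square$

*Proof of Theorem 3(b).* Apply Lemma 11 with $x^*=(1,\dots,N)$ and
$$q(f)=1-64\sum_{j=0}^N\big(f(t_j)-f_{x^*}(t_j)\big)^2 .$$
By part (a), the optimal reward is at least $1/|W|$. If $\mathcal R(\pi)\ge0$, part (b) gives $|f_{x(\pi)}(t_j)-f_{x^*}(t_j)|<\frac14$ for all $j$. The numbers $f_{x^*}(t_j)$ alternate in sign and have absolute value at least $\frac14$. So $f_{x(\pi)}$ has $N$ distinct roots, and $\pi$ has $N$ roles.

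Teams with fewer roles therefore have negative reward. Here $\Theta=N^{O(N)}$, so an affine rescaling of $R$ into $[0,1]$ leaves a gap of at least $N^{-CN}$. $\square$

*Proof of Theorem 4(b).* Like Vlassis et al. (2012), we use the theorem of Motzkin & Straus (1965). For a graph on $n$ vertices with adjacency matrix $\mathsf A$, it states that the minimum of $Q(z)=z^\top(I+\mathsf A)z$ over the probability simplex $\Delta_n$ is the reciprocal of the independence number. We reduce from deciding whether this number is at least $k$, where $2\le k\le n$.

Let $N=3n+2$, and let $x^*$ list the roots of
$$f^*(t)=\prod_{l=1}^n(t-l)^2\prod_{j=1}^{n+2}(t+j).$$
Let $g_l$ be the polynomial of degree less than $3n$ with $g_l(j)=1_{\{j=l\}}$ and $g_l'(j)=g_l''(j)=0$ for $j=1,\dots,n$. Choose a rational $\gamma>0$ with $\gamma|g_l(t)|<|f^*(t)|$ for all $l$ and all $t\in\frac12+\mathbb Z$ with $|t|\le n+3$. For monic $f$ of degree $N$, define $z_l(f)=-f(l)/\gamma$ and
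$$\begin{aligned}
D(f)&=\Big(\sum_lz_l(f)-1\Big)^2+\sum_l\Big(\frac{f'(l)^2}\gamma+\big(f''(l)-(f^*)''(l)\big)^2\Big),\\
q(f)&=1-4n^2\big(Q(z(f))-1/k\big)-\lambda D(f).
\end{aligned}$$
Let $\epsilon=1/(36n^3)$. Choose an integer $\lambda$ with $\lambda\epsilon^2\ge2+4n^2(1+|Q(z(f_x))|)$ whenever $\|x\|^2\le\|x^*\|^2+1$. Suitable $\gamma$ and $\lambda$ can be computed in polynomial time. Apply Lemma 11, and use the threshold zero.

Suppose that there is an independent set of size $k$. Take $z\in\Delta_n$ with $Q(z)=1/k$, and let $f=f^*-\gamma\sum_lz_lg_l$. Then $z(f)=z$, $D(f)=0$, and $q(f)=1$. At the half-integers above, $f$ has the sign of $f^*$, so it has a root within $\frac12$ of each $-j$. For each $l$ we have $f(l\pm\frac12)>0$, $f(l)\le0$, and $f'(l)=0$. This gives two roots within $\frac12$ of $l$, counted with multiplicity. Thus $f=f_y$ for a real vector $y$. Since $\deg(f-f^*)\le N-3$, the vectors $y$ and $x^*$ have the same sum and the same norm. Lemma 11(a) gives a team with positive reward.

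Conversely, suppose that $\mathcal R(\pi)\ge0$, and let $f=f_{x(\pi)}$. Lemma 11(b) gives $q(f)\ge-1$. By the choice of $\lambda$, it also gives $D(f)\le\epsilon^2$. Since $(f^*)''(l)\ge2$, we get $f''(l)\ge1$. Every real-rooted polynomial satisfies $ff''\le(f')^2$, because $(f'/f)'=-\sum_i(t-x_i)^{-2}$ away from the roots. Hence $z_l(f)\ge-\epsilon$ for all $l$, and also $|\sum_lz_l(f)-1|\le\epsilon$.

It follows that $z(f)$ is within $\ell_1$-distance $3n\epsilon$ of some $z'\in\Delta_n$, so $|Q(z(f))-Q(z')|\le9n\epsilon=1/(4n^2)$. From $q(f)\ge-1$ we conclude that
$$Q(z')\le\frac1k+\frac3{4n^2}<\frac1{k-1}.$$
The independence number is therefore at least $k$. $\square$

## 6 APPROXIMATE SHARING

We combine Theorem 1, in its form for teams, with moment matching. For sums of coin flips, moment matching was used in this way by Diakonikolas et al. (2016a) to obtain $O(\log(1/\epsilon))$ distinct parameters.

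*Proof of Theorem 5.* Take an optimal team $\pi$ whose members satisfy (2). Each member lies in a face of $\Delta_{S,A}$ of dimension at most $|W|-1$. Triangulate these faces so that each policy entry varies by at most $1/(48|A|)$ on each simplex. The number $C_0$ of simplices does not depend on $N$, $\alpha$, or $R$.

Assign each agent to a simplex containing its policy, and apply Proposition 13 below to each group, with $d=\lceil\log_2(2C_0/\epsilon)\rceil$. The resulting team $\pi'$ has at most $C_02^{|W|}d^{|W|-1}$ roles. Since $\xi^i_w$ is linear in $\pi^i$, Proposition 14 applies to each group in each world state. The groups act independently, so in each world state the total action counts of $\pi$ and $\pi'$ are within $\epsilon$ in total variation.

Use (3) with $\eta=0$. The difference $h(w)-h(w')$ is the expected sum of the centered rewards on the way from $w$ to $w'$, so it is at most $\tau$. Hence $G_w$ is the expectation of a function of the action counts whose values lie in an interval of length $1+\tau$. As $G_w(\pi)=0$, we get $G_w(\pi')\ge-(1+\tau)\epsilon$, and (3) gives the claim. $\square$

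The first proposition is a version for simplices of the degree principle of Görlach et al. (2016).

**Proposition 13** (Few points with given moments). *Let $\rho^1,\dots,\rho^n$ lie in a simplex of dimension $m$, and let $d\ge1$. There are $n$ points in the simplex, at most $2^{m+1}d^m$ of them distinct, that give the same value of $\sum_ig(\rho^i)$ for every polynomial $g$ of degree at most $d$.*

*Proof.* Choose a real homogeneous polynomial $\omega$ of degree $d+1$ whose restriction to the direction space of each positive-dimensional face has no nonzero complex critical point. A generic $\omega$ has this property. Over all $n$-tuples $(y^i)$ in the simplex, maximize
$$\sum_i\omega(y^i)-\lambda\sum_g\Big(\sum_ig(y^i)-\sum_ig(\rho^i)\Big)^2,$$
where $g$ ranges over the monomials of degree at most $d$.

At a maximizer there is one polynomial $g_\lambda$ of degree at most $d$ such that every $y^i$ is a critical point of $\omega-g_\lambda$ on the smallest face containing $y^i$. On a face of dimension $j$, the critical equations have degree $d$ and no solutions at infinity. By Bézout's theorem they have at most $d^j$ solutions. There are fewer than $2^{m+1}$ faces. A limit point of the maximizers as $\lambda\to\infty$ is as required. $\square$

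Estimates of the following kind are due to Roos (2001) and Diakonikolas et al. (2016b). We include a short proof by complex Gaussians, a device also used by Han & Niles-Weed (2024).

**Proposition 14** (Moments and action counts). *Consider two families of $n$ distributions on $A$, within each of which every entry varies by at most $1/(48|A|)$. Suppose that every polynomial of degree at most $d$, where $d\ge1$, has the same sum over both families. Then the action counts of independent draws from the two families are within $2^{1-d}$ in total variation.*

*Proof.* The families have a common mean $\mu$. Discard the actions with $\mu(a)=0$, and write one family as $\mu+\delta_i$. Since $\sum_i|\delta_i(a)|\le2n\mu(a)$, we have $\sum_{i,a}\delta_i(a)^2/\mu(a)\le n/24$. The generating polynomial of the counts is
$$\prod_i\langle\mu+\delta_i,z\rangle=\sum_{k=0}^nF_k(z)\langle\mu,z\rangle^{n-k},\qquad F_k(z)=e_k\big(\langle\delta_1,z\rangle,\dots,\langle\delta_n,z\rangle\big).$$
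By Newton's identities, the terms with $k\le d$ agree for the two families. It suffices to show that the coefficients of the $k$-th term have $\ell_1$-norm $\ell_k\le2^{1-k}$.

Write $F_k(z)=\langle T,z^{\otimes k}\rangle$ with a symmetric tensor $T$, and put $\|T\|_\mu^2=\sum_{\mathbf a\in A^k}T(\mathbf a)^2/\mu^{\otimes k}(\mathbf a)$. The $k$-th term gives the counts of the signed measure on $A^n$ whose density with respect to $\mu^{\otimes n}$ is
$$\binom nk^{-1}\sum_{|I|=k}\frac{T(\mathbf a_I)}{\mu^{\otimes k}(\mathbf a_I)}.$$
The summands are orthogonal, because $T$ sums to zero in each index. Hence $\ell_k^2\le\|T\|_\mu^2/\binom nk$.

Let the $z_a$ be independent circularly symmetric complex Gaussians with $\mathbb E|z_a|^2=1/\mu(a)$. Then the $F_k(z)$ are orthogonal and $\mathbb E|F_k(z)|^2=k!\,\|T\|_\mu^2$. Put $t^2=12/n$. Using $|1+y|^2\le\exp(2\operatorname{Re}y+|y|^2)$ and $\sum_i\delta_i=0$, we obtain
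$$\sum_kt^{2k}\,\mathbb E|F_k(z)|^2=\mathbb E\prod_i|1+t\langle\delta_i,z\rangle|^2\le\mathbb E\exp\Big(t^2\sum_i|\langle\delta_i,z\rangle|^2\Big)\le2 .$$
The last step holds because the expectation equals $\prod_j(1-\lambda_j)^{-1}$ for eigenvalues $\lambda_j\ge0$ with $\sum_j\lambda_j\le\frac12$. Finally, $n!/(n-k)!\ge(n/3)^k$ gives $\ell_k^2\le2(n/12)^k(3/n)^k=2\cdot4^{-k}$. $\square$

## 7 DISCUSSION

For three or more actions, the zero pattern of the sensor decides whether policy sharing is a task-agnostic constraint. The support inequalities of Theorem 1 account for the threshold. Where one of them holds with equality on a block, one agent can compensate any small move of another, and agents with the same pattern can use identical probabilities. A block of dimension two that meets four world states leaves enough room to force all agents apart.

Two questions remain open. The first is the classification for two actions. Tameness is still sufficient there, but it is no longer necessary: for a deterministic sensor every block has dimension one, so the proof of Theorem 3(a) applies. The second is the optimal exponent in Theorem 5. Our results assume independent randomization and no memory, and we have not addressed teams with shared randomness or internal states.

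## A ILLUSTRATION

Consider blind agents with $A=\{0,1,2\}$, so that a policy is a point of a triangle. For $|W|\le3$, Lemmas 7, 9, and 10 give the following upper bounds on the number of roles. They apply face by face to the perturbed objective, and the totals pass to the limit.

| World states | Vertices | Each open edge | Interior | Total |
|---|---|---|---|---|
| 1 | 3 | 0 | 0 | 3 |
| 2 | 3 | 1 | 0 | 6 |
| 3 | 3 | 2 | 1 | 10 |

With four world states, $N$ roles can be necessary. The coordinates of Section 5 are $X=\rho(1)-\frac13$ and $Y=\rho(2)-\frac13$. Three states serve to fix $\sum_iX_i$, $\sum_iY_i$, and $\sum_iX_i^2$. The reward in the fourth state draws the agents toward the parabola $Y=X^2-\sigma$ and spreads them over $N$ different positions along it.
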